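# Hardness of Maximizing a Sum of Sigmoids, without PCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Udell and Boyd showed that maximizing a sum of $n$ sigmoidal functions over a convex set is NP-hard to approximate within a factor $n^{1-\epsilon}$. Their proof takes its gap from the inapproximability of maximum independent set, which rests on probabilistically checkable proofs (PCPs). We prove the theorem by a direct, deterministic reduction from subset sum, using two short lemmas of linear algebra. In the hard instances the constraint set is a polytope, the data are written in binary, and each term is nonnegative and convex with at most two linear pieces. For this class the exponent is best possible unless P = NP. We also show that every finite factor is NP-hard if the terms may be given by evaluation routines, or if the objective may take negative values away from the optimum.

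## 1 Introduction

### 1.1 Overview

Many allocation problems have returns that first accelerate and then saturate. Udell and Boyd (2015) model these as *sigmoidal programs*, and solve them by a branch and bound method whose worst-case bound is exponential. Their main theorem (Theorem 1, restated as Theorem 3) explains this cost: sigmoidal programs with $n$ variables are NP-hard to approximate within $n^{1-\epsilon}$.

Their reduction from maximum independent set is short, but it only transfers a gap. Creating that gap takes the PCP theorem, the long code analysis of Håstad (1999), and, for deterministic NP-hardness, the dispersers of Zuckerman (2007).

Here we give a proof that needs none of these. From a subset sum instance with $k$ items we build many linear tests, and reward each test that is passed. A solution of the instance passes $q^r$ tests, where $r$ is a constant and $q>k^r$ is a prime. Conversely, any point that passes more than $k^r$ tests yields a solution. Besides elementary algebra and convexity, we use only the NP-hardness of subset sum and Bertrand's postulate.

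### 1.2 Outline

We fix definitions in §2 and review earlier work in §3. The results are stated in §4, and the reduction is described in §5. Appendix A proves the main theorem, and Appendix B treats larger factors.

## 2 Problem definition

Following Udell and Boyd, call a Lipschitz function on a compact interval *sigmoidal* if it is convex up to some point and concave after it. Either part may be empty. A *sigmoidal program* (SP) has the form

$$
\begin{array}{ll}
\text{maximize} & F(x)=\sum_{i=1}^n f_i(x_i)\\
\text{subject to} & x\in\mathcal C,
\end{array}\tag{1}
$$

with each $f_i$ sigmoidal and $\mathcal C\subset\mathbf R^n$ nonempty, compact and convex. We write $p^\star$ for the optimal value, which is nonnegative in all our instances. For $\rho\ge1$, a feasible $x$ is *$\rho$-approximate* if $F(x)\ge p^\star/\rho$.

An SP is *explicit* if $\mathcal C$ is given by a list of linear inequalities and each $f_i$ by a list of linear pieces, with rational data written in binary. The count $n$ includes all auxiliary variables.

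**Subset sum.** Given positive integers $c_1,\dots,c_k$ and $T$, with $k\ge2$, the subset sum problem asks whether

$$
h_0(s):=c^Ts-T=0,\qquad s\in\{0,1\}^k,\tag{2}
$$

has a solution. It is NP-hard (Karp 1972).

## 3 Related work

**Reductions that import a gap.** The proof of Udell and Boyd (2015) is the only earlier proof of their theorem that we know. Our instances in effect count satisfied groups of linear equations, so they are close to maximum feasible subsystem problems. Amaldi and Kann (1995) relate constrained versions of these to independent set. Feige and Reichman (2006) prove hardness within $n^{1-\epsilon}$ for systems of $n$ rational equations, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Gaps without PCPs.** Marx (2010) uses error-correcting codes to create gaps for antimonotone circuit satisfiability. Bhattiprolu et al. (2024) combine codes with linearized quadratic equations to prove hardness of finding sparse vectors. Closest to our approach, Guruswami et al. (2026) obtain a rank gap over finite fields by rounding low-rank pseudo-moment matrices to Boolean solutions. Our Lemma 2 is a real analogue of that rounding step. Its variables and its conditioning argument come from the lift-and-project method (Sherali and Adams 1990).

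**Subspace-evasive sets.** Dvir and Lovett (2012) use powers with distinct exponents to construct sets that meet every subspace of a given dimension in few points. Our Lemma 1 is a parametrized variant of their construction, and its proof follows their use of echelon form and monomial counting. Our contribution is to combine such a set with moment variables, which gives the full gap in one step.

## 4 Complexity

**Hardness of approximation.** We prove the theorem of Udell and Boyd in the following form.

**Theorem 1.** *For every fixed $\epsilon\in(0,1)$, computing an $n^{1-\epsilon}$-approximate solution of (1) is NP-hard. This holds even for explicit SPs in which each $f_i$ is nonnegative and convex, with at most two linear pieces.*

**A matching guarantee.** For this class, factor $n$ is achievable in polynomial time. Minimize and maximize each coordinate over $\mathcal C$, and keep the best of the $2n$ points found. By convexity, each $f_i$ attains its maximum over $\mathcal C$ at one of these points. One of those maxima is at least $p^\star/n$, and the other terms are nonnegative.

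**Larger factors.** Udell and Boyd print the range of factors as $\rho>n^{1-\epsilon}$. The end of their Appendix B explains the result as hardness of improving on $n^{1-\epsilon}$, which Theorem 1 establishes. The printed inequality could also be read as a claim about arbitrarily large $\rho$. By the guarantee above, that claim needs a wider class of instances, and we prove it in two settings.

**Theorem 2.** *For any finite $\rho\ge1$, possibly depending on the instance, computing a $\rho$-approximate solution of (1) is NP-hard in each of the following settings.*

*(a) $F\ge0$ on $\mathcal C$, $n=2$, $\mathcal C$ is a line segment, and the $f_i$ are given by polynomial-time routines for their values and one-sided derivatives.*

*(b) The SP is explicit, each $f_i$ is convex with at most two pieces, and $p^\star\ge0$, but $F$ may be negative at other feasible points.*

Setting (a) matches the function interface of Udell and Boyd's algorithm. Setting (b) matches their reduction, whose objective is negative at $(1/2,\dots,1/2)$.

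## 5 Method

Fix an integer $r\ge1$ and an instance of (2). By Bertrand's postulate there is a prime $q$ with $k^r<q\le2k^r$, and we find one by trial division.

**Tests.** Let $G$ be the set of the $q^r$ polynomials of degree less than $r$ over $\mathbf F_q$. For $g\in G$, define

$$
a_g=\big(g(1)^1,\ g(2)^2,\ \dots,\ g(k)^k\big)\bmod q,
$$

regarded as a vector of integers in $\{0,\dots,q-1\}$. For each $g\in G$ and $b\in\{0,\dots,kq-1\}$ we have one test, the real affine function

$$
h_{g,b}(s)=a_g^Ts-b.
$$

For each $g$, a point $s\in\{0,1\}^k$ is a zero of exactly one $h_{g,b}$.

**Linearization.** Introduce a real variable $y_S$ for every $S\subseteq\{1,\dots,k\}$ with $|S|\le r+1$. It stands for the monomial $s^S=\prod_{i\in S}s_i$.

For a polynomial $P(s)$ of degree at most $r+1$, define $L_y(P)$ by reducing $P$ with the rule $s_i^2=s_i$ and then replacing each $s^S$ by $y_S$. This quantity is linear in $y$ and in $P$. It depends only on the values of $P$ on $\{0,1\}^k$, since these determine the reduced polynomial.

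We say that $y$ *satisfies* an affine function $h$ if $L_y(hP)=0$ for every $P$ of degree at most $r$. It is enough to check $P=s^S$ with $|S|\le r$.

**The program.** Give each test a slack variable $x_{g,b}$. Since $k+1\le q$, the total number of variables is

$$
n\le kq^{r+1}+(k+1)^{r+1}\le q^{r+2}.\tag{3}
$$

Set $U=2kq+T+\sum_i c_i$ and $D=(nU)^n$, and consider

$$
\begin{array}{ll}
\text{maximize} & \sum_{g,b}\max(0,\,1-Dx_{g,b})\\
\text{subject to} & |L_y(h\,s^S)|\le x_{g,b}\quad\text{for all } g,\ b,\ h\in\{h_0,h_{g,b}\},\ |S|\le r\\
& y_\emptyset=1,\quad 0\le y\le1,\quad 0\le x\le U.
\end{array}\tag{4}
$$

The variables $y_S$ have objective term zero. The slack $x_{g,b}$ can vanish exactly when $y$ satisfies both $h_0$ and $h_{g,b}$.

The absolute values of the coefficients of each $h$ sum to at most $U$. So the constraints have integer coefficients of magnitude at most $U$, and the choice $x_{g,b}=U$ is always allowed. Thus (4) is feasible and belongs to the class in Theorem 1. It has $O(n^2)$ constraints, and $D$ has $O(n\log(nU))$ bits, so for fixed $r$ it can be written down in polynomial time.

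**The gap.** Any $k^r+1$ of the vectors $a_g$ span all but fewer than $r$ dimensions. Their tests therefore express all of $s$ in terms of fewer than $r$ coordinates. Moments of degree $r+1$ suffice to condition on Boolean values of those coordinates, and this forces the others to be Boolean too. Appendix A gives the formal argument.

## 6 Conclusion and future work

The $n^{1-\epsilon}$ hardness of sigmoidal programming follows from the exact hardness of subset sum by linear algebra.

**Small coefficients.** The slope $D$ has polynomially many bits but exponential magnitude. Theorem 1, like the original statement, asserts ordinary NP-hardness. The route through independent set also gives instances with bounded coefficients, and we do not know an equally elementary proof under that extra restriction.

## A Proof of the main theorem

**Lemma 1.** *If $H\subseteq G$ and $|H|>k^r$, then the vectors $a_g$, $g\in H$, have real rank greater than $k-r$.*

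*Proof.* Suppose the real rank is at most $k-r$. Then so is the rank over $\mathbf F_q$, since vanishing integer minors also vanish modulo $q$. Hence the vectors $\lambda\in\mathbf F_q^k$ with

$$
\sum_{j=1}^k\lambda_j\,g(j)^j=0\quad\text{for all } g\in H
$$

form a space of dimension at least $r$. By echelon form, this space contains $r$ vectors whose last nonzero entries lie in distinct positions. Let $I$ be the set of these positions.

By interpolation, the $r$ values $z_i=g(i)$, $i\in I$, determine $g$, and each $g(j)$ is a linear function of $z$. So for each $i\in I$, the relation ending at position $i$ says that $z_i^{\,i}$ agrees on $H$ with a polynomial in $z$ of total degree less than $i$.

Every function $H\to\mathbf F_q$ is a polynomial in $z$. Any monomial divisible by some $z_i^{\,i}$ can be replaced on $H$ by terms of lower total degree. Repeating this, we see that the functions on $H$ are spanned by the monomials in which each $z_i$ has exponent less than $i$. Comparing dimensions gives $|H|\le\prod_{i\in I}i\le k^r$, a contradiction. □

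**Lemma 2.** *Let $y_\emptyset=1$. Suppose the gradients of the affine functions satisfied by $y$ have rank greater than $k-r$. Then these functions have a common zero in $\{0,1\}^k$.*

*Proof.* The satisfied functions form a vector space. Gaussian elimination therefore gives a set $I$ of at most $r-1$ free coordinates, and affine functions $\ell_1,\dots,\ell_k$ of $s_I$, such that $y$ satisfies every $s_i-\ell_i(s_I)$. (For $i\in I$, take $\ell_i=s_i$.)

For $z\in\{0,1\}^I$, the indicator of $s_I=z$ on the cube is a polynomial of degree $|I|\le r-1$. These indicators sum to $1$, and $L_y(1)=1$. So we can fix a $z$ whose indicator $\delta$ has $L_y(\delta)\ne0$. Put

$$
w_i=L_y(\delta s_i)/L_y(\delta),\qquad i=1,\dots,k.
$$

Every satisfied $h$ has $h(w)=L_y(\delta h)/L_y(\delta)=0$.

It remains to show that $w$ is Boolean. On the cube, $\delta\,\ell_i(s_I)=\ell_i(z)\,\delta$ and $s_i^2=s_i$. Multiply $s_i-\ell_i(s_I)$ by $\delta$ and by $\delta s_i$, which both have degree at most $r$, and apply $L_y$. After division by $L_y(\delta)$, we obtain

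$$
w_i=\ell_i(z),\qquad w_i=\ell_i(z)\,w_i.
$$

Hence $w_i=w_i^2$. □

**Proof of Theorem 1.** Take $r=\lceil3/\epsilon\rceil$ and form the program (4).

*Suppose (2) has a solution $s$.* Set $y_S=s^S$, so that $L_y$ is evaluation at $s$. Set $x_{g,b}=0$ when $b=a_g^Ts$, and $x_{g,b}=U$ otherwise. This point is feasible, so $p^\star\ge q^r$.

*Suppose (2) has no solution.* The objective is convex, so it is maximized at a vertex $(x,y)$. By Cramer's rule, the coordinates of a vertex are fractions with denominator at most $n!\,U^n\le D$. Each $x_{g,b}$ is therefore zero or at least $1/D$, and $p^\star$ equals the number of zero slacks.

For each $g$, at most one slack is zero. Otherwise $y$ would satisfy a nonzero constant $h_{g,b}-h_{g,b'}$, contradicting $y_\emptyset=1$. So if $p^\star>k^r$, then $y$ satisfies $h_0$, and it satisfies a test $h_{g,b}$ for more than $k^r$ distinct $g$. By Lemmas 1 and 2, $h_0$ then has a zero in $\{0,1\}^k$, a contradiction. Hence $p^\star\le k^r$.

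*Comparing the two cases.* By (3) and the choice of $r$,

$$
n^{1-\epsilon}\le q^{(r+2)(1-\epsilon)}\le q^{r-1}.
$$

An $n^{1-\epsilon}$-approximate solution thus has value at least $q>k^r$ if (2) is solvable, and at most $k^r$ if it is not. Evaluating the objective at that solution decides subset sum. □

## B Larger factors

**Proof of Theorem 2.** In each setting we construct an SP with $p^\star>0$ if (2) is solvable, and $p^\star=0$ otherwise. For any finite $\rho$, a $\rho$-approximate solution then has positive value exactly when (2) is solvable.

(a) We hide bumps in a function, as is standard in oracle lower bounds (Nemirovski and Yudin 1983). Call $m\in\{0,\dots,2^k-1\}$ *good* if its $k$ binary digits solve (2). On $[0,2^k]$, obtain $f_1$ from $t^2$ by replacing the graph over $[m,m+1]$ with its chord for every good $m$.

The function $f_1$ is the maximum of $t^2$ and the lines through these chords, so it is convex and Lipschitz. Computing its value or one-sided derivatives at a rational point requires checking at most two integers $m$.

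Let $f_2(t)=-t^2$ and $\mathcal C=\{(t,t)\mid 0\le t\le2^k\}$. Then $F\ge0$ on $\mathcal C$, and $F(t,t)>0$ exactly when $m<t<m+1$ for some good $m$.

(b) We use a homogeneous version of the usual integrality penalty (see Udell and Boyd 2015, §5). With variables $\tau\in\mathbf R$ and $u\in\mathbf R^k$, consider

$$
\begin{array}{ll}
\text{maximize} & F=(1-\mathbf 1^Tc)\,\tau+\sum_{i=1}^k c_i|u_i|\\
\text{subject to} & c^Tu=(2T-\mathbf 1^Tc)\,\tau\\
& |u_i|\le\tau\le1,\quad i=1,\dots,k.
\end{array}
$$

The origin is feasible and has value $0$. A solution $s$ of (2) gives the feasible point $\tau=1$, $u=2s-\mathbf 1$, which has value $1$.

Given any feasible point, let $s_i=1$ if $u_i\ge0$, and $s_i=0$ otherwise. Then

$$
2\tau\,|h_0(s)|=\big|c^T\big(\tau(2s-\mathbf 1)-u\big)\big|\le\sum_{i=1}^k c_i(\tau-|u_i|)=\tau-F.
$$

If (2) has no solution, then $|h_0(s)|\ge1$, and so $F\le-\tau\le0$. □
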